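# Stochastic Programs and Equilibria: Induced Feasibility of Perturbed Sample Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage problem with $n$ first-stage variables, possibly without relatively complete recourse, is solved on $N$ sampled scenarios whose weights are drawn uniformly from $[1,1+\eta]$. Three cases are treated:

- the least-norm minimizer, when unique, of a program whose scenario cost is a minimum of $L$ closed convex functions ($K=L^{4n}$);
- the least-norm solution of a strictly feasible maximal monotone inclusion ($K=1$);
- any nondegenerate solution of an inclusion with closed convex values, where $K$ bounds the number of such solutions of problems with $4n$ scenarios.

In each case, with confidence $1-\delta$, the probability of having no recourse is $O((n\log(N/\eta)+\log(K/\delta))/N)$. For $\eta\le N^{-1/2}$, the decision also solves the problem exactly for a distribution within squared Hellinger distance of the same order from the true one. No moment, Lipschitz or Vapnik–Chervonenkis assumption is made. With equal weights there is no such feasibility bound, even for convex programs in the plane.

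## 1. Introduction

Let $(S,\Sigma,\sigma)$ be a standard Borel probability space. A decision $x\in R^n$ is taken before $s\in S$ is observed. Let $f(x,s)$ be its total cost under the best recourse, with $f(x,s)=+\infty$ if the constraints cannot be met. The two-stage program is

$$\mathrm P(\sigma)\qquad \text{minimize }\int_S f(x,s)\,\sigma(ds)\ \text{ over } x\in R^n .$$

Its Kuhn–Tucker conditions, like those of two-stage saddle point and equilibrium problems, have the form

$$\mathrm E(\sigma)\qquad p_0+\int_S p(s)\,\sigma(ds)=0,\qquad p_0\in G_0(x),\qquad p(s)\in G(x,s)\ \text{ a.s.},$$

where the price function $p$ is summable. The multifunctions $G_0$ and $G$ are assumed to have Borel graphs and closed convex, possibly empty, values in $R^n$. For the two problems respectively, put

$$V(x)=\sigma\{s\mid f(x,s)=+\infty\},\qquad V(x)=\sigma\{s\mid G(x,s)=\varnothing\}. \tag{1.1}$$

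The condition $V(x)=0$ expresses the *induced constraints*.

Rockafellar and Wets [1] proved that a strictly feasible convex program has summable multipliers if the induced constraints add nothing to the explicit ones. This is the case of *relatively complete recourse*. Otherwise singular multipliers may be needed. They noted that one could write the induced constraints into the first stage, but that these constraints are hard to identify. We ask whether solving a sampled problem enforces them without their ever being identified, and whether convexity is needed for this.

Let $s_1,\dots,s_N$ have law $\sigma$, and let $w_1,\dots,w_N$ be uniform on $[1,1+\eta]$, all independent. The *sampled problem* is $\mathrm P$ or $\mathrm E$ for the measure $\sum w_i\delta_{s_i}/\sum w_i$. For $\eta=0$ it is the usual sample average approximation. With $G_i=G(\cdot,s_i)$, the sampled form of $\mathrm E$ reads

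$$\sum_{i\ge1}w_i(p_0+p_i)=0,\qquad p_i\in G_i(x)\quad(i\ge0). \tag{1.2}$$

Consider (1.2) with any finite list of scenarios and positive weights. A solution $x$ is *nondegenerate* if its prices can be chosen with two properties. First, the graph of each $G_i$ is an $n$-dimensional $C^1$ submanifold near $(x,p_i)$. Second, with $T_i$ denoting its tangent space there, the system

$$\sum_{i\ge1}w_i(\pi_0+\pi_i)=0,\qquad(\xi,\pi_i)\in T_i\quad(i\ge0) \tag{1.3}$$

has only the zero solution. For single-valued $C^1$ data this says that the Jacobian is nonsingular. Vertical tangent vectors are allowed, and this is how binding constraints enter.

We study a random solution $\hat x$ of the sampled problem in three cases, each with its own constant $K\ge1$.

**(a) Convex and mixed-integer convex programs.** Here $f=\min(f_1,\dots,f_L)$, where the $f_k$ are convex normal integrands with values in $(-\infty,+\infty]$. The point $\hat x$ is the global minimizer of least norm, defined when the minimum is finite and there is exactly one such point. We set $K=L^{4n}$.

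**(b) Monotone equilibria.** Here $G_0$ and all the $G(\cdot,s)$ are maximal monotone. The problem is strictly feasible, in the sense that some fixed point belongs to $\operatorname{ri}\operatorname{dom}G_0$ and almost surely to $\operatorname{ri}\operatorname{dom}G(\cdot,s)$. The point $\hat x$ is the least-norm solution of (1.2), defined when a solution exists. We set $K=1$.

**(c) General inclusions.** Every system (1.2) with $4n$ scenarios and positive weights has at most $K$ nondegenerate solutions, and the set of triples (scenarios, weights, nondegenerate solution) is Borel. The point $\hat x$ is any measurable choice of a nondegenerate solution of the sampled problem.

Let $\Omega_0$ be the event on which $\hat x$ is defined. Events and expectations involving $\hat x$ are always restricted to $\Omega_0$. We write $h(\sigma,\tau)^2=\int(\sqrt{d\sigma}-\sqrt{d\tau})^2$ for the squared Hellinger distance.

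**THEOREM 1.** *Assume* (a), (b) *or* (c). *Let $N\ge8n$, $0<\eta\le1$, $0<\delta<1$, and*

$$r=\frac{9n\log(3N)+n\log(1/\eta)+\log(K/\delta)}{N}. \tag{1.4}$$

*Then each of the following assertions fails with probability at most $\delta$.*

(i) $V(\hat x)\le2r$.

(ii) *For a Borel function $\varphi:R^n\times S\to[0,1]$ given in advance,*

$$\int_S\varphi(\hat x,s)\,\sigma(ds)\le\frac1N\sum_{i=1}^N\varphi(\hat x,s_i)+\sqrt r .$$

(iii) *There is a probability measure $\tau_{\hat x}$ with $h(\sigma,\tau_{\hat x})\le3\sqrt r+\eta$ for which $\hat x$ is an exact solution. In case* (a) *it is a global minimizer of $\mathrm P(\tau_{\hat x})$. In cases* (b) *and* (c) *it solves $\mathrm E(\tau_{\hat x})$ with a bounded price function.*

*The measures in* (iii) *can be chosen so that each $\sigma$-null set is almost surely $\tau_{\hat x}$-null.*

The model of [1], with its second-stage set $C_2$ compact, falls under (a) with $L=1$. Uniqueness of the least-norm minimizer is then automatic. If $m$ binary variables are added, one can take $L=2^m$. Ties can then be avoided by measuring the norm from a generic origin, because almost every point has a unique nearest point in a nonempty closed set. The numbers of continuous recourse variables and of constraints never enter (1.4). One may take $\eta=1/N$, so that the sampled problem barely differs from the usual one. We show in §4 that the perturbation cannot be omitted.

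When the objective is deterministic and only convex constraints are sampled, at most $n$ scenarios support the solution. This is the basis of the bounds of Calafiore and Campi [2] and Campi and Garatti [3]. A nonconvex theory based on supporting subsamples is given in [4]. These arguments do not apply to an averaged objective, whose minimizer generally depends on every scenario.

For averaged objectives, Liu [5] obtained feasibility bounds when the domains are intersections of finitely many nested families, or, under regularity conditions, when the true solutions are interior. Chen and Luedtke [6] treated finite first-stage sets and linear recourse. Their bound for linear recourse contains the product of the first- and second-stage dimensions, and their experiments suggested that the second factor might be unnecessary. Lam and Li [7] gave bounds under a finite Vapnik–Chervonenkis dimension, a condition that can fail for convex sets in the plane. Convergence of sampled two-stage generalized equations is studied in [8]. For perturbed weights, Theorem 1 removes the second-stage dimension and these structural conditions from the convex case, and it covers equilibria and nonconvex problems by the same argument.

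The proof shows that the *law* of $\hat x$ is dominated by laws of solutions computed from $4n$ scenarios. The passage from this to probability bounds follows the sample compression idea of Littlestone and Warmuth [9]. Random weights are familiar from the weighted likelihood bootstrap [10], small random perturbations from smoothed analysis [11], and Jacobian formulas for the density of an estimator from [12]. The new step is the comparison in Theorem 2.

## 2. Zeros of randomly weighted sums

No scenarios are sampled in this section. We begin with a bound on a polynomial in terms of one coefficient.

**LEMMA 1.** *Let $Q$ be a homogeneous polynomial of degree $n$, and let $c$ be the absolute value of one of its coefficients. The mean of $|Q|$ over any cube of side $\ell$ with edges parallel to the axes is at least $c(\ell/6)^n$.*

*Proof.* The Legendre polynomial $P_k$ for $[0,1]$ is bounded there by $1$ and is orthogonal to polynomials of lower degree. Moreover,

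$$\int_0^1t^kP_k(t)\,dt=\frac{(k!)^2}{(2k+1)!}\ge6^{-k}.$$

Let the coefficient belong to $v^\alpha$, and let $v^\circ$ be the lowest corner of the cube. Average $Q(v)\prod_iP_{\alpha_i}((v_i-v_i^\circ)/\ell)$ over the cube. Every other monomial $v^\beta$ of degree $n$ has $\beta_i<\alpha_i$ for some $i$, and so contributes zero. The monomial $v^\alpha$ contributes at least $c(\ell/6)^n$ in absolute value. ∎

Let $Z$ be an $n$-dimensional $C^1$ submanifold of a Euclidean space, and let $g_1,\dots,g_N:Z\to R^n$ be $C^1$, with $N\ge4n$. A zero of a weighted sum of the $g_i$ is *regular* if the derivative of the sum is invertible there.

For a Borel set $A\subset Z$, let $\nu(A)$ be the expected number of regular zeros of $\sum_{i=1}^Nw_ig_i$ in $A$, with $w$ uniform on $[1,1+\eta]^N$. Throughout, $J$ denotes a subset of $\{1,\dots,N\}$ with $4n$ elements. Define $\nu_J(A)$ in the same way for $\sum_{i\in J}w_ig_i$, with weights uniform on $(0,3N)^J$.

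**THEOREM 2.** *Let $0<\eta\le1$. For every index set $I$ with $|I|\le n$,*

$$\nu\le\Lambda_0\sum_{J\supset I}\nu_J,\qquad\text{where }\ \Lambda_0=2\eta^{-n}(12N)^n(9nN)^{4n}. \tag{2.1}$$

*Proof.* By partitioning $Z$ into countably many Borel sets contained in charts, we may assume that $Z$ is open in $R^n$. Put

$$q_z(w)=\det\sum_iw_iDg_i(z).$$

Fix $\kappa>0$ and set $\kappa'=\frac12\kappa(36nN)^{-n}$. Let $\nu^\kappa$ count only zeros with $|q_z(w)|>\kappa$, and let $\nu_J^\kappa$ count only zeros with $|q_z(w)|\ge\kappa'$. We first prove

$$\nu^\kappa\le\Lambda_0\sum_{J\supset I}\nu_J^\kappa \tag{2.2}$$

on the set of $z$ at which the vectors $g_i(z)$ span $R^n$.

*Step 1: densities.* For such a $z$, let $B$ be the first $n$-element index set maximizing $\Delta=|\det(g_i(z))_{i\in B}|$. This choice is Borel in $z$. By Cramer's rule, each $g_i(z)$ has coordinates of absolute value at most $1$ in the basis indexed by $B$.

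For $v\in R^{B^c}$, let $w(v)$ be the unique vector which agrees with $v$ off $B$ and satisfies $\sum w_ig_i(z)=0$. It is linear in $v$, so $Q_z(v)=q_z(w(v))$ is a homogeneous polynomial of degree $n$.

Hold $B$ and $v$ fixed and differentiate the identity $\sum w_ig_i(z)=0$ in $z$. This shows that the map $z\mapsto w(v)_B$ has absolute Jacobian $|Q_z(v)|/\Delta$. Apply the area formula [13, §3.3] to this map and then integrate in $v$. We find that $\nu^\kappa$ has density

$$\frac{\eta^{-N}}{\Delta}\int|Q_z(v)|\;1\{w(v)\in[1,1+\eta]^N,\ |Q_z(v)|>\kappa\}\,dv. \tag{2.3}$$

Likewise, where $B\subset J$, the measure $\nu_J^\kappa$ has density

$$\frac{(3N)^{-4n}}{\Delta}\int_{R^{J\setminus B}}|Q_z(v)|\;1\{w(v)_J\in(0,3N)^J,\ |Q_z(v)|\ge\kappa'\}\,dv, \tag{2.4}$$

with $v$ extended by zero outside $J$.

*Step 2: choice of $J$.* Fix a point $z$ at which (2.3) is positive. Let $c$ be the largest absolute coefficient of $Q_z$, and let it belong to $v^\alpha$. There are at most $N^n$ monomials, so $|Q_z|\le(2N)^nc$ on $[1,2]^{B^c}$. Hence $c>\kappa(2N)^{-n}$, and (2.3) is at most

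$$\eta^{-n}(2N)^nc/\Delta. \tag{2.5}$$

There is also a vector $w^*\in[1,2]^N$ with $\sum w_i^*g_i(z)=0$. Consider the linear program

$$\text{minimize }\sum_{i\notin B}v_i\quad\text{subject to}\quad v\ge0,\quad\sum_{i\notin B}v_ig_i(z)=\sum_{i\notin B}w_i^*g_i(z).$$

It has a basic optimal solution $v^\circ$. This vector has at most $n$ nonzero entries, whose sum is at most $2N$, and $w(v^\circ)_B=w_B^*$.

Choose $J$ to contain $I$, $B$, and the supports of $v^\circ$ and $\alpha$. Each of these four sets has at most $n$ elements. Consider the $3n$-dimensional cube

$$C=v^\circ+\bigl(0,\tfrac1{3n}\bigr)^{J\setminus B}.$$

For $v\in C$, each coordinate of $w(v)_B$ differs by less than $1$ from that of $w_B^*$, by the choice of $B$. Thus $w(v)_J\in(0,3N)^J$.

By Lemma 1, the mean of $|Q_z|$ on $C$ is at least $c(18n)^{-n}$, which exceeds $2\kappa'$. Discarding values below $\kappa'$ leaves at least half of this lower bound. Hence (2.4) is at least

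$$\tfrac12(3N)^{-4n}(3n)^{-3n}(18n)^{-n}c/\Delta.$$

The ratio of (2.5) to this number is $\Lambda_0$. This proves (2.2) where the $g_i(z)$ span $R^n$.

*Step 3: removal of the spanning condition.* Replace $g_i$ by $g_i+a_i$, with constants $a_i\in R^n$. This leaves $q_z$ unchanged. For fixed $w$, the regular zeros form a countable set which depends on $a$ only through $\sum w_ia_i$. Since $N>n$, the vectors $a_1,\dots,a_n$ remain free when this sum is prescribed. So for almost every $a$, the vectors $g_i(z)+a_i$ span $R^n$ at every regular zero $z$.

By Fubini's theorem, there is a sequence of shifts $a\to0$, each of which has this property for almost every $w$. For these shifted families, (2.2) holds on all of $Z$.

Let $O$ be open, with compact closure in $Z$. A zero in $O$ with $|q_z(w)|>\kappa$ persists under small shifts. By Fatou's lemma, $\nu^\kappa(O)$ is at most the lower limit of its shifted versions.

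On the other side, the zeros in $\operatorname{cl}O$ with $|q_z(w)|\ge\kappa'$ are uniformly separated, over all shifts and all weights in a bounded set. This follows from the inverse function theorem and the uniform continuity of the $Dg_i$ near $\operatorname{cl}O$. Their number is therefore uniformly bounded and upper semicontinuous in $a$. Passing to the limit gives

$$\nu^\kappa(O)\le\Lambda_0\sum_{J\supset I}\nu_J^\kappa(\operatorname{cl}O).$$

The same separation shows that all these measures are finite on compact sets. Shrinking $O$ gives (2.2) on compact sets, and inner regularity gives it on Borel sets. Finally, let $\kappa\downarrow0$. ∎

## 3. Reduction to 4n scenarios

Call a random point $\hat x$ *compressible with constant $\Lambda$* if the joint law of $(\hat x,s_1,\dots,s_N)$ is dominated by a measure of the form

$$\sum_J\mu_J(dx,ds_J)\prod_{i\notin J}\sigma(ds_i), \tag{3.1}$$

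where the $\mu_J$ are nonnegative measures on $R^n\times S^J$ whose masses add up to at most $\Lambda$. In each term, the decision is independent of all but $4n$ scenarios.

**LEMMA 2.** *If $x^m\to\hat x$ in probability on $\Omega_0$, and every $x^m$ is compressible with constant $\Lambda$, then so is $\hat x$.*

*Proof.* Give $S$ a compact metric topology generating $\Sigma$. Along a subsequence, the measures $\mu_J^m$ belonging to $x^m$ converge vaguely to measures $\mu_J$ of total mass at most $\Lambda$. Test the domination against a nonnegative continuous function of compact support on $R^n\times S^N$, and pass to the limit. ∎

**THEOREM 3.** *Let $N\ge4n$ and $0<\eta\le1$. In each of the cases* (a), (b), (c), *the point $\hat x$ is compressible with constant*

$$\Lambda=K(3N)^{9n}\eta^{-n}. \tag{3.2}$$

*Proof. Case* (c). Fix the scenarios. Consider the points $z=(x,p_0,\dots,p_N)$ such that each $(x,p_i)$ lies on the graph of $G_i$, and that graph is an $n$-dimensional $C^1$ submanifold nearby. Put

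$$T(z)=\{(\xi,\pi_0,\dots,\pi_N)\mid(\xi,\pi_i)\in T_i\text{ for all }i\}.$$

This space is defined by $(N+1)n$ linear equations in $(N+2)n$ unknowns. Let $Z$ be the set of these points at which the equations are independent, that is, $\dim T(z)=n$. By the implicit function theorem, $Z$ is an $n$-dimensional $C^1$ manifold with tangent spaces $T(z)$. Define $g_i(z)=p_0+p_i$. By (1.3), every nondegenerate solution is the $x$-component of a regular zero of $\sum w_ig_i$ on $Z$.

Let $I(z)$ consist of the indices $i\ge1$ for which $T_i$ contains a vector $(0,\pi)$ with $\pi\ne0$. These play the role of the critical scenarios in [6]. They give linearly independent vectors in $T(z)$, so $|I(z)|\le n$.

If $i\ge1$ and $i\notin I(z)$, the graph of $G_i$ is locally the graph of a $C^1$ function of $x$. Then $p_i$ is isolated in the convex set $G_i(x)$, and therefore

$$G_i(x)=\{p_i\}. \tag{3.3}$$

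Suppose that $J\supset I(z)$ and that $z$ is a regular zero of $\sum_{i\in J}w_ig_i$, with positive weights. In $T(z)$, the components $\pi_i$ with $i\notin J\cup\{0\}$ are linear functions of $\xi$ and impose no restriction on it. Hence $x$ is a nondegenerate solution of the system with scenarios $s_J$.

For given $J$ and weights, distinct points $z$ of this kind give distinct $x$. Indeed, the prices solving the smaller system at $x$ form a convex set, and nondegeneracy makes one of its points isolated. Those prices are therefore unique, and the remaining ones are fixed by (3.3).

Let $\rho_J(s_J;A)$ be the expected number of nondegenerate solutions in $A\subset R^n$ of the system with scenarios $s_J$ and weights uniform on $(0,3N)^J$. This kernel has mass at most $K$, and it is Borel by the Lusin–Novikov theorem [14, Thm. 18.10]. Apply Theorem 2 on each Borel set $\{z\mid I(z)=I,\ x\in A\}$ and add over $I$. The expected number of nondegenerate solutions of the sampled problem in $A$ is then at most

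$$\Lambda_0\sum_J\rho_J(s_J;A).$$

Integration over the scenarios gives (3.1), with total mass at most $K\Lambda_0\binom N{4n}$. This does not exceed (3.2), because $\binom N{4n}\le\frac12(eN/4n)^{4n}$ and $12(9e/4)^4<3^9$.

In the other two cases we construct points $x^{\varepsilon,\lambda}$ covered by case (c), with the stated $K$, such that

$$\lim_{\varepsilon\downarrow0}\ \limsup_{\lambda\downarrow0}|x^{\varepsilon,\lambda}-\hat x|=0\quad\text{a.s. on }\Omega_0. \tag{3.4}$$

Here both parameters run through sequences. A diagonal sequence then converges in probability, and Lemma 2 applies.

*Case* (b). Put $\bar w_0=1$, and $\bar w_i=w_i/\sum_jw_j$ for $i\ge1$. By strict feasibility, $\sum_{i\ge0}\bar w_iG_i$ is maximal monotone [15, Cor. 12.44]. Hence there is a unique $x^\varepsilon$ admitting prices $p_i\in G_i(x^\varepsilon)$ with

$$\varepsilon x^\varepsilon+\sum_{i\ge0}\bar w_ip_i=0.$$

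Monotonicity gives $|x^\varepsilon|\le|\hat x|$. Since the sum has a closed graph, $x^\varepsilon\to\hat x$.

The Yosida approximation $G_i^\lambda$ is single-valued, monotone and $\lambda^{-1}$-Lipschitz, and it satisfies $G_i^\lambda(y)\in G_i(y-\lambda G_i^\lambda(y))$. Let $y$ solve $\varepsilon y+\sum\bar w_iG_i^\lambda(y)=0$, and put $p_i'=G_i^\lambda(y)$. Adding the inequalities $(p_i'-p_i)\cdot(y-\lambda p_i'-x^\varepsilon)\ge0$ with weights $\bar w_i$ yields

$$\varepsilon|y-x^\varepsilon|^2\le\lambda\sum_{i\ge0}\bar w_i(p_i-p_i')\cdot p_i'\le\frac\lambda4\sum_{i\ge0}\bar w_i|p_i|^2.$$

Convolve $G_0^\lambda+G^\lambda(\cdot,s)$ with a smooth symmetric probability density supported in the ball of radius $\lambda^2$, and add $\varepsilon x$. The resulting fields $g(\cdot,s)$ are smooth and strongly monotone. Every positive combination of them has exactly one zero, and it is regular. These fields, with first-stage operator $\{0\}$, thus form a model of type (c) with $K=1$.

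The convolution changes the fields by at most $2\lambda$. The sampled solution $x^{\varepsilon,\lambda}$ is therefore within $2\lambda/\varepsilon$ of $y$, and (3.4) follows.

*Case* (a). For each $s$, discard the pieces $f_k(\cdot,s)$ that are identically $+\infty$. Enlarge the scenario by an independent vector $b$, uniform on $[0,1]^L$. Let $\tilde f_k$ be the Moreau envelope $e_\lambda f_k$, convolved as above, plus $\varepsilon|x|^2+\lambda b_k$. These functions are smooth and strongly convex. Since $\nabla e_\lambda f_k$ is $\lambda^{-1}$-Lipschitz, $\tilde f_k$ differs from $e_\lambda f_k+\varepsilon|x|^2$ by at most $2\lambda$ when $\lambda\le1$.

Set $G_0=\{0\}$. Set $G(x,s,b)=\{\nabla\tilde f_k(x,s,b)\}$ if $k$ is the only index attaining $\min_k\tilde f_k(x,s,b)$, and $G(x,s,b)=\varnothing$ otherwise. All solutions of the resulting systems are nondegenerate. Each assignment of pieces to $4n$ scenarios gives at most one solution, so (c) holds with $K=L^{4n}$.

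Let $x^{\varepsilon,\lambda}$ minimize $\sum_{i\ge1}\bar w_i\min_k\tilde f_k(x,s_i,b_i)$. Because of the terms $\lambda b_k$, different assignments of pieces to the $N$ scenarios almost surely have different optimal values. Hence every scenario has a unique smallest piece at $x^{\varepsilon,\lambda}$, and this point solves (1.2). It is therefore compressible, and it remains so when the $b_i$ are integrated out.

To verify (3.4), let $F=\sum_{i\ge1}\bar w_if(\cdot,s_i)$. As $\lambda\downarrow0$, the continuous coercive functions

$$\sum_{i\ge1}\bar w_i\min_ke_\lambda f_k(x,s_i)+\varepsilon|x|^2$$

increase to $F(x)+\varepsilon|x|^2$. So the points $x^{\varepsilon,\lambda}$ are bounded, and their cluster points $y$ minimize this limit. Each such $y$ satisfies

$$|y|\le|\hat x|,\qquad F(y)\le F(\hat x)+\varepsilon|\hat x|^2.$$

Lower semicontinuity of $F$ and uniqueness of the least-norm minimizer now give (3.4). ∎

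*Proof of Theorem 1.* Let $a:R^n\to[0,\infty)$ and $u:R^n\times S\to[0,1]$ be Borel. A bar will denote integration in $s$ with respect to $\sigma$. In each term of (3.1), bound the factors $u(x,s_i)$ with $i\in J$ by $1$ and integrate the others. This gives

$$E\Bigl[a(\hat x)\prod_{i=1}^Nu(\hat x,s_i)\Bigr]\le\Lambda\sup_x a(x)\,\bar u(x)^{N-4n}. \tag{3.5}$$

We shall use that $\log(\Lambda/\delta)=Nr$ and $4n/N\le r/7$.

(i) Let $u$ be the indicator of the feasible pairs $(x,s)$ in (1.1). In cases (b) and (c) this set is Borel because $G$ has closed values [14, Thm. 18.18]. Let $a$ be the indicator of $\{V>2r\}$. The product in (3.5) equals $1$, so

$$\Pr\{V(\hat x)>2r\}\le\Lambda e^{-2r(N-4n)}\le\delta.$$

(ii) We may assume $r\le1$. Put $t=\sqrt{8r}$ and $u=e^{-t\varphi}$. Hoeffding's lemma gives $\bar u\le\exp(-t\bar\varphi+t^2/8)$. Take $a=\exp((N-4n)(t\bar\varphi-t^2/8))$. By (3.5) and Markov's inequality, outside an event of probability at most $\delta$,

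$$\bar\varphi(\hat x)-\frac1N\sum_i\varphi(\hat x,s_i)\le\frac{4n}N+\frac t8+\frac rt\le\frac r7+\sqrt{r/2}\le\sqrt r.$$

(iii) Let $\tau_x^0$ be the conditional mean of $N^{-1}\sum\delta_{s_i}$ given $\hat x=x$, and put $h_x=h(\sigma,\tau_x^0)$. We use the test function of Baraud and Birgé [16],

$$\psi(x,\cdot)=\frac{\sqrt{d\tau_x^0}-\sqrt{d\sigma}}{\sqrt{d\tau_x^0}+\sqrt{d\sigma}}\in[-1,1],$$

formed from jointly Borel densities with respect to $\tau_x^0+\sigma$. It satisfies

$$\int\psi\,d\tau_x^0-\bar\psi(x)=h_x^2,\qquad\int\psi^2\,d\sigma\le h_x^2.$$

Put $m(x)=\bar\psi(x)/2+h_x^2/4$, so that $m\ge-1/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\int e^{\psi/2}d\sigma\le e^m$. Apply (3.5) with $u=e^{(\psi-1)/2}$ and $a=e^{N(1/2-m)}$. Together with Jensen's inequality conditional on $\hat x$, this gives

$$E\exp\bigl(Nh_{\hat x}^2/4\bigr)\le E\exp\Bigl(\tfrac12\sum_i\psi(\hat x,s_i)-Nm(\hat x)\Bigr)\le\Lambda e^{4n}.$$

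Thus $h_{\hat x}^2\le4(r+r/7)\le9r$ outside an event of probability at most $\delta$.

It remains to move $\tau_x^0$ by at most $\eta$ so that $x$ becomes a solution. In case (a), let $\Omega_R$ be the event that, for all $i$,

$$f(\hat x,s_i)\le R\quad\text{and}\quad f(y,s_i)\ge-R(1+|y|)\ \text{ for all }y.$$

In cases (b) and (c), choose prices in (1.2) measurably, as is possible outside a null set. Let $\Omega_R$ be the event that all of them have norm at most $R$. In every case these events exhaust $\Omega_0$ almost surely. Let $R(x)$ be the least positive integer with $\Pr(\Omega_R\mid\hat x=x)\ge1-\eta^2/8$.

Draw an index $j$ with probabilities $w_i/\sum_kw_k$. Define $\tau_x$ as the law of $s_j$ conditional on $\hat x=x$ and $\Omega_{R(x)}$.

Without the second condition, this law has density between $(1+\eta)^{-1}$ and $1+\eta$ with respect to $\tau_x^0$. Its Hellinger distance from $\tau_x^0$ is then at most $\eta/2$. The second condition changes it by at most $\eta^2/4$ in variation norm, hence by at most $\eta/2$ in Hellinger distance. Therefore $h(\sigma,\tau_x)\le h_x+\eta$.

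For almost every $x$, the point $x$ solves the sampled problem almost surely under this conditioning. In case (a), taking conditional expectations gives

$$\int f(y,s)\,\tau_x(ds)\ge\int f(x,s)\,\tau_x(ds)\quad\text{for all }y,$$

where the integrals are well defined and the right side is finite.

In cases (b) and (c), replace $p_0$ by its conditional mean, and let $p(s)$ be the conditional mean of $p_j$ given also $s_j=s$. These prices are bounded by $R(x)$. They belong to the closed convex sets $G_0(x)$ and $G(x,s)$, and (1.2) gives $p_0+\int p\,d\tau_x=0$.

Finally, $\tau_x\ll\tau_x^0$ and $E\,\tau_{\hat x}^0\le\sigma$. This proves the assertion about null sets. ∎

## 4. Analysis of the bounds

We first record that feasibility is obtained at little cost.

**COROLLARY.** *Assume the hypotheses of Theorem 1 in case* (a). *Suppose that $f$ takes values in $[0,1]\cup\{+\infty\}$ and that $\mathrm P(\sigma)$ is feasible. Then, outside an event of probability at most $3\delta$,*

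$$V(\hat x)\le2r,\qquad\int_S\min\{f(\hat x,s),1\}\,\sigma(ds)\le\inf\mathrm P(\sigma)+2\sqrt r+2\eta.$$

*Proof.* Use (i), and (ii) with $\varphi=\min\{f,1\}$. Fix $y$ with expected cost at most $\inf\mathrm P(\sigma)+\sqrt r/4$. Weighted and unweighted means of numbers in $[0,1]$ differ by at most $\eta$. So the sample mean cost of $\hat x$ exceeds that of $y$ by at most $2\eta$. By Hoeffding's inequality, the sample mean cost of $y$ exceeds its expectation by more than $\sqrt{r/2}$ with probability at most $\delta$. ∎

The next theorem shows that the term $n\log(1/\eta)$ in (1.4) is necessary. As in Feldman's lower bounds for empirical risk minimization [17], information about the sample is stored in a point on a strictly convex curve.

**THEOREM 4.** *Let $N\ge n\ge2$ and $0\le\eta\le2^{-9}$. There is a strictly feasible convex program, with linear costs, a compact first-stage set and finitely many scenarios, for which*

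$$E\,V(\hat x)\ge\frac1{16}\min\Bigl\{1,\ \frac{n\log_2(1/\eta)}{27N}\Bigr\}. \tag{4.1}$$

*For equal weights the right side is $1/16$.*

*Proof.* Put $k=\lfloor n/2\rfloor$ and

$$b=\min\bigl\{\lfloor\tfrac19\log_2(1/\eta)\rfloor,\ \lfloor N/k\rfloor\bigr\}\ge1.$$

The scenarios are the pairs $(j,l)$ with $1\le j\le k$ and $1\le l\le b$, each of probability $1/N$, together with a scenario $0$ carrying the remaining mass.

Let $\mathcal A$ be the set of nonnegative integer vectors $a\in R^b$ with $\sum a_l\le2b$. It has $\binom{3b}b\le8^b$ elements. If $\theta$ is uniform on $[0,1]^b$ and $a\ne a'$, then $|\theta\cdot(a-a')|<64^{-b}$ has probability at most $2\cdot64^{-b}$. There are fewer than $64^b/2$ pairs, so we can fix a $\theta$ for which this never occurs. Since $4b\eta<64^{-b}$, the sets

$$U_a=\{t\in[0,1]\mid|t-\theta\cdot a/N|\le2b\eta/N\},\qquad a\in\mathcal A,$$

are disjoint.

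Let $D_l$ be the convex hull of the points $(t,t^2)$ such that $t\in\{-2,-1,2\}$, or $t\in U_a$ for some $a$ with $a_l\ge1$. The decision consists of $k$ pairs $(u_j,v_j)$ with $u_j^2\le v_j\le4$. Any spare coordinate is fixed at zero. Scenario $0$ has cost $\sum_i v_i$. Scenario $(j,l)$ has cost $\sum_iv_i-2\theta_lu_j$ and requires $(u_j,v_j)\in D_l$. The compact sets $D_l$ contain a common triangle. Describing them by their gauges about its centroid makes the program strictly feasible.

The sampled problem separates by pairs. Fix $j$, and let $a_l$ count the occurrences of $(j,l)$ in the sample. The objective for this pair is $v_j-2tu_j$, where $t$ is a weighted sample mean.

If $a\in\mathcal A$, then $t\in U_a$. The point $(t,t^2)$ satisfies all sampled constraints and is the unique minimizer for this pair. By strict convexity of the parabola, it lies outside every $D_l$ with $a_l=0$.

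The event $a_l=0$ has probability $(1-1/N)^N\ge1/4$. Given this event, the mean of $\sum_ia_i$ is $N(b-1)/(N-1)\le b$, so $a\in\mathcal A$ with conditional probability at least $1/2$. Thus $E\,V(\hat x)\ge kb/(8N)$, which implies (4.1). ∎

Integrating Theorem 1(i) gives $E\,V(\hat x)\le2(1+\log\Lambda)/N$. Hence, for $n\ge2$, $N\ge8n$ and $0<\eta\le\min\{1/N,2^{-9}\}$, the worst value of $E\,V(\hat x)$ over convex programs is

$$\min\{1,\ n\log(1/\eta)/N\}$$

up to absolute constant factors. Two examples account for the roles of $K$ and $n$.

*Example 1.* Let $n=1$, $G_0=\{0\}$ and $b\le N$. Give the scenarios $1,\dots,b$ probability $1/N$ each, and give the rest to scenario $0$. For an integer $0\le m<2^b$ and $|x-m|<1/2$, put $G(x,s)=\{x-m\}$ if $s=0$ or the $s$th binary digit of $m$ is $1$. In all other cases put $G(x,s)=\varnothing$.

Every solution is nondegenerate, and $K=2^b$. The smallest sampled solution is infeasible for each nonzero scenario that was not drawn. Thus $E\,V(\hat x)\ge(\log_2K)/(4N)$, and the term $\log K$ is necessary in case (c).

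*Example 2.* Let $n\le N$, and let $\theta\in[0,1]^n$ be unknown. For each $j$, with probability $1/(N+1)$ the scenario reveals $\theta_j$ and requires $x_j=\theta_j$. The remaining scenario requires nothing. If $\theta$ is uniform, any rule almost surely misses each coordinate it has not observed. So every rule based on $N$ samples has, for some $\theta$, expected infeasibility at least $n/(e(N+1))$. For convex programs and $\eta=1/N$, no method can therefore improve the order of Theorem 1(i) by more than a factor $\log N$.

## 5. Conclusion

In the three cases considered, a slightly perturbed sample average enforces the induced constraints up to a small probability, without requiring a description of them. The sample size is governed by the first-stage dimension and by the number of solutions of problems with $4n$ scenarios. Convexity and monotonicity serve to bound that number and to allow approximation by smooth problems.

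Theorem 1(iii) complements the duality theory of [1]. Without relatively complete recourse, summable prices need not exist for $\sigma$ itself. For a strictly feasible monotone problem and small $\eta$, the computed decision is nevertheless supported, with high probability, by bounded prices for a nearby distribution.

The results concern exact solutions of the sampled problem and say nothing about the work needed to find them. Degenerate solutions outside cases (a) and (b) are not covered. We have also not determined whether the factor $\log N$ can be removed from Theorem 1, in its full generality, when $\eta$ is held fixed.
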